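# Transients of Passivity Based Output Consensus in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the transients of passivity based output consensus depend on the number $\nu$ of nodes. The plant is a nonlinear network of bounded degree, with uniformly bounded parameters and a uniformly strictly dissipative linearization. It is controlled by a Laplacian integral controller, and a small constant disturbance is switched on at its nodes. On every communication graph, the ratio of the largest state deviation to the largest disturbance is $O(\sqrt\nu)$, and this exponent is optimal in general. If the communication graph is diffusive, as rings and grids are, and physically coupled nodes are close in it, then neither the bound nor the admissible disturbance size depends on $\nu$. In contrast, suppose that the nodes are uniformly coupled at steady state and the communication graph is a random 3-regular graph. Then, for every fixed controller gain, the worst-case ratio is at least $\nu^\gamma$ for some $\gamma>0$, with probability tending to one. In a homogeneous DC ring with light constant power loads, a load step of $\nu^{-\gamma}$ per node then drives a voltage out of the passivity region.

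## 1 Introduction

Current sharing in DC microgrids is an output consensus problem, and it is commonly solved by integrating the differences between neighboring currents [3, 4]. Kawano, Cucuzzella, Feng and Scherpen [1] have shown that this controller works for nonlinear systems that are strictly Krasovskii passive or strictly shifted passive; see [2] for these notions. Their results hold for any connected communication graph, provided that the trajectory remains in the region where the system is passive. For a microgrid with constant power loads, this means that every voltage must stay above a threshold, and [1] imposes it as a positive invariance assumption.

The threshold constrains each node separately, whereas a storage function measures the whole network. If all $\nu$ loads change by $\delta$, the injected energy is of order $\nu\delta^2$, and the passivity inequality does not prevent it from gathering at one node. It is therefore natural to ask whether the admissible load step per node shrinks as the network grows, and whether the communication graph matters for this.

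Bounds that are uniform in the network size are studied under the name of string stability [6]. Passivity and integral action give bounds of $\ell^2$ type for vehicle strings [7]. The node-wise bounds in [8, 9] require local dissipation to dominate the couplings, which fails for the integrators considered here. Node-wise bounds are obtained in [10] for a specially structured linear protocol for double integrators, and [5] gives scalable stability conditions for a different microgrid controller under time-scale separation. In the scaling limitations of [11, 12], poorly connected graphs are the unfavorable ones. To the best of our knowledge, neither a size-independent node-wise guarantee nor an obstruction to one is available for the nonlinear setting of [1].

### 1.1 Contribution

We consider bounded-degree networks with uniformly bounded parameters and a uniformly strictly dissipative linearization. They include the DC networks of [1] near an operating point inside the passivity region. The results are as follows.

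1. On every connected communication graph, steps of order $\nu^{-1/2}$ per node are admissible and are amplified by at most $O(\sqrt\nu)$ (Theorem 3.5). The exponent of the amplification cannot be lowered for the whole class.
2. On diffusive communication graphs in which physical neighbors are close, steps of a fixed size are admissible and the amplification is bounded (Theorem 4.2). This replaces the positive invariance assumption by a condition on each node's disturbance. The nodes may be heterogeneous, and no weak coupling or low gain is needed.
3. For *every* plant in the class whose nodes are uniformly coupled at steady state, and *every* fixed gain, almost all 3-regular communication graphs give amplification at least $\nu^\gamma$ (Theorem 5.2). For a homogeneous DC ring with light constant power loads, a vanishing load step violates the invariance assumption (Theorem 5.6).

Random regular graphs are expanders, and are thus attractive for fast consensus. Item 3 shows that they lose a guarantee that a plain ring can provide, and that lowering the gain to any fixed value does not restore it.

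Several tools come from analysis. We use weighted Hölder estimates for analytic semigroups [13], the exponential weights of Combes and Thomas [14], Stewart's idea of deriving maximum norm resolvent bounds from local integral bounds [15], and a bootstrap of Guo–Strauss type [17]. It is also known that the spectrum of a graph Laplacian on $\ell^p$ can depend on $p$ when the graph grows exponentially [16]. The spectrum of the Laplacian alone always gives a stable heat equation. The new mechanism here is that physical coupling moves the $\ell^\infty$ spectrum of a passive closed loop into the right half-plane.

### 1.2 Organization

Section 2 introduces the DC network. Section 3 formulates the problem and treats arbitrary communication graphs. Sections 4 and 5 treat diffusive and random graphs, respectively, and Section 6 concludes.

*Notation:* The vector of ones is $\mathbf 1$, and $\mathrm{Id}$ is the identity. The Euclidean and maximum norms are $|\cdot|_2$ and $|\cdot|_\infty$, with induced norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We write $X\lesssim Y$, $Y\gtrsim X$ or $X=O(Y)$ if $X\le KY$, where $K$ depends only on the constants in the standing assumptions, and in particular not on $\nu$.

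## 2 Motivating Example

The DC network and controller of [1], written in currents and voltages, are

$$
\begin{aligned}
L\dot I&=-RI-V+u,\\
C\dot V&=I+DJ-GV-I_L-\operatorname{diag}(V)^{-1}P,\\
L_t\dot J&=-D^\top V-R_tJ,\\
\dot u&=-\mathcal L I .
\end{aligned}\tag{1}
$$

Here $I,V,u\in\mathbb R^\nu$ are the generated currents, voltages and inputs, and $J$ collects the line currents. The matrix $D$ is the incidence matrix of the power lines, and $\mathcal L$ is the Laplacian of the communication graph. The matrices $R,L,C,G,R_t,L_t$ are diagonal and positive definite, and $I_L$ and $P\ge0$ are the current and power loads. The Krasovskii passivity region in [1] is given by

$$V_i>\underline V_i:=\sqrt{P_i/G_i},\qquad i=1,\dots,\nu. \tag{2}$$

Suppose that the network rests at an equilibrium with voltages $V^*$ satisfying (2), so that $g_i:=G_i-P_i/(V_i^*)^2>0$. At $t=0$, the load $I_L$ changes by $\Delta I_L$. We ask how large $|\Delta I_L|_\infty$ may be if (2) is to hold for all time.

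For a ring of identical nodes, the answer will depend on the communication graph. If each node communicates with its two ring neighbors, a fixed step size is safe for all $\nu$. If each node communicates with three random nodes and $P$ is small, the safe step size tends to zero polynomially in $\nu$.

## 3 Peak Bounds for Arbitrary Communication Graphs

### 3.1 Problem Formulation

In deviations from an operating point, consider

$$\dot x=f(x)+Bu+d,\qquad y=B^\top x,\qquad \dot u=-\mathcal Ly, \tag{3}$$

where $x=(x_1,\dots,x_\nu)$, $u,y\in\mathbb R^\nu$, and $d$ is constant. We write $z=(x,u)$.

**Assumption 3.1** There are constants $0<a\le1\le b$ such that

1. each $x_i$ has dimension at most $b$, and $f_i$ depends only on $x_i$ and the states of the neighbors of $i$ in an undirected *physical graph* of degree at most $b$;
2. $f(0)=0$, $f$ is of class $C^2$ on $\{|x|_\infty\le a\}$ with first and second partial derivatives bounded by $b$, and $A:=\partial f(0)/\partial x$ satisfies $A+A^\top\preceq-2a\,\mathrm{Id}$;
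3. $B=\operatorname{diag}(B_1,\dots,B_\nu)$ with column vectors $B_i$ satisfying $a\le|B_i|_2\le b$;
4. $\mathcal L$ is the weighted Laplacian of a connected undirected *communication graph*, and $\mathcal L_{ii}\le b$. ◁

Near the origin, such a plant is both strictly Krasovskii passive and strictly shifted passive, with storage functions $|\dot x|_2^2/2$ and $|x-x^*|_2^2/2$.

To put (1) in this form, assign each line to one of its ends, and let $x$ be the deviation of $(L^{1/2}I,C^{1/2}V,L_t^{1/2}J)$. Then $A$ is a skew-symmetric matrix minus a positive diagonal one. We call a family of DC networks *uniform* if the degrees and the $P_i$ are bounded, and the circuit parameters, $V_i^*$ and $g_i$ lie in a fixed compact subset of $(0,\infty)$. A uniform family satisfies items 1–3 with common $a,b$.

**Definition 3.2** The system (3) has *peak gain $\kappa$ on radius $r>0$* if, whenever $|d|_\infty\le r$, the solution with $z(0)=0$ satisfies $|z(t)|_\infty\le\kappa|d|_\infty$ for all $t\ge0$ and converges to an equilibrium with $y\in\operatorname{span}\{\mathbf 1\}$. ◁

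### 3.2 Linear Systems

Define

$$\mathcal A:=\begin{bmatrix}A&B\\-\mathcal LB^\top&0\end{bmatrix},\qquad \Pi(s):=\begin{bmatrix}s-A&-B\\B^\top&0\end{bmatrix}.$$

Fix $s_1\ge1$, depending only on $a,b$, with $s_1\ge2\|\mathcal A\|_2$ and $s_1\ge2\|\mathcal A\|_\infty$. Let $\mathbb S:=\{s\in\mathbb C:\operatorname{Re}s\ge0,\ |s|\le s_1\}$.

**Lemma 3.3** For $s\in\mathbb S$, we have $\|\Pi(s)^{-1}\|_2\lesssim1$. Write the $u$-component of $\Pi(s)^{-1}(p,y)$ as $F(s)p+Z(s)y$. Then, for all $y\in\mathbb C^\nu$,

$$|y^*(sZ(s)+\mathcal L)y|\gtrsim|s|\,|y|_2^2+y^*\mathcal Ly. \tag{4}$$

**PROOF.** Let $(s-A)x-Bu=p$ and $B^\top x=y$. Then

$$a|x|_2^2\le\operatorname{Re}(x^*p+y^*u),\qquad |u|_2\lesssim|x|_2+|p|_2.$$

Together these give $|x|_2+|u|_2\lesssim|p|_2+|y|_2$, which is the first claim. For $p=0$, the first inequality gives $\operatorname{Re}y^*Zy\ge ab^{-2}|y|_2^2$. Since also $|y^*Zy|\lesssim|y|_2^2$, the argument of $s\,y^*Zy$ stays uniformly away from $\pm\pi$. As $y^*\mathcal Ly\ge0$, (4) follows. □

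The matrix $Z(s)$ is the inverse of the plant's transfer matrix. For $s\in\mathbb S\setminus\{0\}$, the equation $(s-\mathcal A)z=(p,q)$ is equivalent to

$$z=\Pi(s)^{-1}(p,y),\qquad (sZ(s)+\mathcal L)y=sw,\qquad w:=q/s-F(s)p. \tag{5}$$

### 3.3 Nonlinear Systems

The next lemma turns a resolvent bound into a nonlinear bound for all time. It uses no spectral gap, which matters because the slowest mode becomes slower as $\nu$ grows.

**Lemma 3.4** Let Assumption 3.1 hold, and let $|\cdot|$ be either $|\cdot|_2$ or $|\cdot|_\infty$. Suppose that, in the induced norm,

$$\|\Pi(0)^{-1}\|\le M,\qquad \|s(s-\mathcal A)^{-1}\|\le M\quad\text{for }\operatorname{Re}s>0. \tag{6}$$

Then there are $\kappa,r>0$, depending only on $a,b,M$, with the following property. If $|d|\le r$ and $z(0)=0$, then $|z(t)|\le\kappa|d|$ for all $t\ge0$, and $z(t)$ converges to an equilibrium with $y\in\operatorname{span}\{\mathbf 1\}$.

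**PROOF.** The resolvent bound implies $\|(t\mathcal A)^le^{t\mathcal A}\|\lesssim1$ for $l=0,1,2$ and $t>0$, with constants depending only on $M$ [13, Section 2.1]. Hence $\mathcal K(t):=\mathcal Ae^{t\mathcal A}$ satisfies

$$\|\mathcal K(t)\|\lesssim\frac1t,\qquad \|\mathcal K(t+h)-\mathcal K(t)\|\lesssim\frac{h}{t(t+h)}.$$

By the definition of $\Pi$, we have $\mathcal A\,\Pi(0)^{-1}(p,0)=-(p,0)$ for every $p$. Thus

$$z(t)=\int_0^t\mathcal K(t-\tau)w(\tau)\,d\tau,\qquad w:=-\Pi(0)^{-1}\big(f(x)-Ax+d,\,0\big).$$

For functions on an interval $[0,T]$, define

$$N(w):=\sup_t|w(t)|+\sup_{0\le t<t+h\le T}\sqrt{\frac{t+h}{h}}\,|w(t+h)-w(t)|.$$

We claim that $N(z)\lesssim N(w)$, uniformly in $T$. First,

$$z(t)=(e^{t\mathcal A}-\mathrm{Id})w(t)+\int_0^t\mathcal K(t-\tau)(w(\tau)-w(t))\,d\tau,$$

and the integrand is $O\big(N(w)/\sqrt{t(t-\tau)}\big)$. So $|z(t)|\lesssim N(w)$, which also handles the increments with $h\ge t$. For $h<t$, write

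$$
\begin{aligned}
z(t+h)-z(t)={}&(e^{(t+h)\mathcal A}-e^{t\mathcal A})w(t)+(e^{h\mathcal A}-\mathrm{Id})(w(t+h)-w(t))\\
&+\int_0^t\big(\mathcal K(t+h-\tau)-\mathcal K(t-\tau)\big)(w(\tau)-w(t))\,d\tau\\
&+\int_t^{t+h}\mathcal K(t+h-\tau)(w(\tau)-w(t+h))\,d\tau .
\end{aligned}
$$

Each term is $O(N(w)\sqrt{h/t})$. For the third, this follows from $\int_0^\infty\frac{h}{\tau(\tau+h)}\sqrt{\tau/t}\,d\tau=\pi\sqrt{h/t}$. The claim is proved.

On the box $|x|_\infty\le\eta\le a$, the map $f(x)-Ax$ has Lipschitz constant $O(\eta)$ in both norms. As long as the solution is in this box, we therefore have

$$N(z)\lesssim|d|+\eta N(z).$$

Here $N(z)$ is finite because $z$ is of class $C^1$. Fixing a small $\eta$ gives $N(z)\le\kappa|d|$. With $r:=\eta/(2\kappa)$, the solution never reaches the boundary of the box.

For convergence we use the Lyapunov function of [1]. We may take $\eta$ so small that the symmetric part of $\partial f/\partial x$ is at most $-(a/2)\mathrm{Id}$ in the box. Then

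$$\frac{d}{dt}\big(|\dot x|_2^2+y^\top\mathcal Ly\big)\le-a|\dot x|_2^2 .$$

By LaSalle's principle, $\dot x\equiv0$ on the limit set, and hence $B\dot u=0$ there. So every limit point is an equilibrium with $\mathcal Ly=0$. It also satisfies $\mathbf 1^\top u=0$, since $\mathbf 1^\top u$ is conserved. Two such equilibria satisfy $(y-y')^\top(u-u')=0$, and hence $(x-x')^\top(f(x)-f(x'))=0$. Therefore they coincide. □

**Theorem 3.5** Under Assumption 3.1, there are $\kappa,r>0$, depending only on $a,b$, such that (3) has peak gain $\kappa\sqrt\nu$ on radius $r/\sqrt\nu$.

**PROOF.** For $|s|\le s_1$, (4) and (5) give $|y|_2\lesssim|w|_2\lesssim|(p,q)|_2/|s|$, and hence the same bound for $z$. For $|s|>s_1$, a Neumann series gives $\|s(s-\mathcal A)^{-1}\|_2\le2$. Now apply Lemma 3.4 in the Euclidean norm, and use $|d|_2\le\sqrt{b\nu}\,|d|_\infty$. □

**Example 3.6** The exponent $1/2$ of the peak gain is optimal. Let $f(x)=-x$, $B=\mathrm{Id}$ and $\mathcal L=k\mathcal L_0$. Here $\mathcal L_0$ is the unweighted Laplacian of a ball of radius $n$ in the 3-regular tree, so that $\nu=3\cdot2^n-2$. The Laplace transform of $y$ is $(s^2+s+k\mathcal L_0)^{-1}d$. Hence any peak gain $\kappa$ bounds the maximum norm of this matrix at $s=1+\sqrt{-3k}$.

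Put $\lambda:=-(s^2+s)/k$, which tends to $3$ as $k\to\infty$. Take the radial vector that equals $1$ at the center and solves $\mathcal L_0y=\lambda y$ away from the leaves. Its value at depth $l$ is a combination of the $l$th powers of the roots of $2\rho^2-(3-\lambda)\rho+1$. Given $\epsilon>0$, these roots are distinct and have modulus at most $2^{-1/2+\epsilon}$ for large $k$. The residual at the leaves is then at most a constant times $2^{-(1/2-\epsilon)n}$. Thus $\kappa\ge c\,\nu^{1/2-\epsilon}$, with $c>0$ independent of $n$. ◁

## 4 Peak Bounds for Diffusive Communication Graphs

Let $\operatorname{dist}$ be the hop distance in the communication graph. Let $\operatorname{vol}_i(\varrho)$ be the number of nodes within distance $\varrho$ of $i$, and let $\pi_t(i,j):=(e^{-t\mathcal L})_{ij}$.

**Assumption 4.1** For all nodes $i$ and all $\varrho,t>0$,

1. $\operatorname{vol}_i(2\varrho)\le b\operatorname{vol}_i(\varrho)$;
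2. $\pi_t(i,i)\le b/\operatorname{vol}_i(\sqrt t)$;
3. $\sum_j\pi_t(i,j)\operatorname{dist}(i,j)\le b\sqrt t$;
4. $\operatorname{dist}(i,j)\le b$ for every physical neighbor $j$ of $i$. ◁

We call a communication graph *diffusive* if items 1–3 hold. Consider a ring of $n$ nodes with weight $k$. Its eigenvalues $2k(1-\cos(2\pi l/n))$ give $\pi_t(i,i)\le1/n+O(1/\sqrt{kt})$, and the mean displacement is at most $\sqrt{2kt}$. A path is obtained by folding a ring, and heat kernels multiply over Cartesian products. Hence paths, rings, and rectangular grids and tori of fixed dimension, all with weight $k$, are diffusive with $b$ independent of their size.

**Theorem 4.2** Under Assumptions 3.1 and 4.1, there are $\kappa,r>0$, depending only on $a,b$, such that (3) has peak gain $\kappa$ on radius $r$.

**PROOF.** We verify (6) in the maximum norm. As before, it suffices to consider $s\in\mathbb S$. For a node $o$ and $\mu\in(0,1]$, let $\Phi$ multiply all variables of node $i$ by $\phi_i:=e^{-\mu\operatorname{dist}(i,o)}$. Summing over dyadic annuli and using item 1 gives

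$$|\Phi w|_2^2\lesssim\operatorname{vol}_o(1/\mu)\,|w|_\infty^2 . \tag{7}$$

*Step 1: the plant.* By item 4, $\|\Phi\Pi\Phi^{-1}-\Pi\|_2\lesssim\mu$. By Lemma 3.3, there is then a constant $\mu_0>0$ such that

$$\|\Phi\Pi^{-1}\Phi^{-1}-\Pi^{-1}\|_2\lesssim\mu\qquad\text{for }\mu\le\mu_0. \tag{8}$$

Take $\mu=\mu_0$. Item 1 gives $\operatorname{vol}_o(1/\mu_0)\lesssim1$, so the entries of $\Pi^{-1}w$ at $o$ are bounded by $|\Phi\Pi^{-1}w|_2\lesssim|w|_\infty$. Since $o$ is arbitrary,

$$\|\Pi(s)^{-1}\|_\infty\lesssim1,\qquad s\in\mathbb S. \tag{9}$$

In view of (5) and (9), it remains to prove that, for $s\ne0$,

$$(sZ+\mathcal L)y=sw\quad\Longrightarrow\quad|y|_\infty\lesssim|w|_\infty. \tag{10}$$

*Step 2: a local mean square bound.* Choose $o$ with $|y_o|=|y|_\infty$, and let $\mu=\epsilon\sqrt{|s|}$ for a small constant $\epsilon$. Put $\tilde y:=\Phi y$ and $\mathcal E:=\tilde y^*\mathcal L\tilde y$. For a link $\{i,j\}$, let $\theta_{ij}:=\log(\phi_i/\phi_j)$, so that $|\theta_{ij}|\le\mu$. The contribution of this link to $\tilde y^*(\Phi\mathcal L\Phi^{-1}-\mathcal L)\tilde y$ is

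$$2\mathcal L_{ij}\Big[(\cosh\theta_{ij}-1)\operatorname{Re}(\tilde y_i^*\tilde y_j)+\sqrt{-1}\,\sinh\theta_{ij}\operatorname{Im}\big(\tilde y_i^*(\tilde y_j-\tilde y_i)\big)\Big].$$

By the Cauchy–Schwarz inequality, these contributions sum to $O(\mu^2|\tilde y|_2^2+\mu|\tilde y|_2\sqrt{\mathcal E})$. Combining this with (8) gives

$$\big|\tilde y^*\Phi(sZ+\mathcal L)\Phi^{-1}\tilde y-\tilde y^*(sZ+\mathcal L)\tilde y\big|\lesssim\epsilon\,\big(|s|\,|\tilde y|_2^2+\mathcal E\big).$$

Fix $\epsilon$ so small that $\mu\le\mu_0$ and this error is absorbed in (4). Since $\Phi(sZ+\mathcal L)\Phi^{-1}\tilde y=s\Phi w$, we obtain $|\Phi y|_2\lesssim|\Phi w|_2$. By (7),

$$\sum_{\operatorname{dist}(i,o)\le1/\mu}|y_i|^2\lesssim\operatorname{vol}_o(1/\mu)\,|w|_\infty^2. \tag{11}$$

*Step 3: a pointwise bound.* We have $\mathcal Ly=s(w-Zy)$, and $e^{-\tau\mathcal L}$ is a stochastic matrix. Let $t=\theta/|s|$ with $\theta\in(0,1)$. The identity $y=e^{-t\mathcal L}y+\int_0^te^{-\tau\mathcal L}\mathcal Ly\,d\tau$ and (9) give

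$$|y|_\infty\le\sum_i\pi_t(o,i)|y_i|+O(\theta)\big(|y|_\infty+|w|_\infty\big).$$

By item 3 and Markov's inequality, the nodes with $\operatorname{dist}(i,o)>1/\mu$ contribute at most $b\epsilon\sqrt\theta\,|y|_\infty$ to the sum. Fix $\theta$ so that the terms containing $|y|_\infty$ on the right total at most $|y|_\infty/2$. For the remaining nodes, use $\sum_i\pi_t(o,i)^2=\pi_{2t}(o,o)$, item 2 and (11). Their contribution is

$$\lesssim\left(\frac{\operatorname{vol}_o(1/\mu)}{\operatorname{vol}_o(\sqrt{2t})}\right)^{1/2}|w|_\infty.$$

The ratio of the two radii is the constant $1/(\epsilon\sqrt{2\theta})$, so item 1 yields (10). Lemma 3.4 completes the proof. □

**Remark 4.3** Theorem 4.2 extends to the other controllers of [1], with diagonal output weights and scalar tuning gains that are bounded above and away from zero. Output weights rescale $B$. A proportional term $-k_p\mathcal Ly$ in the input replaces $f(x)$ by $f(x)-k_pB\mathcal LB^\top x$. The dynamic extension $\dot\rho=y-\rho$, $\dot u=-\mathcal Ly+k_\rho(\rho-y)$ takes the form (3) with the additional node states $\sqrt{k_\rho}\,\rho$ and the input $u+k_\rho\rho$. Each change preserves Assumptions 3.1 and 4.1, with new constants. ◁

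**Example 4.4** Take a uniform family of DC networks whose communication graphs are rings or grids of fixed dimension and weight, and whose power lines join nodes at bounded communication distance. By Theorem 4.2, there is $r>0$, independent of $\nu$, such that every step with $|\Delta I_L|_\infty\le r$ preserves (2) and leads to current sharing. The same holds for steps of size $\delta$ in $G$ and $P$, for all $\delta$ below a constant. Indeed, they add a node-wise term whose size and Lipschitz constant are $O(\delta)$, and the proof of Lemma 3.4 applies unchanged. ◁

## 5 Amplification for Random Communication Graphs

### 5.1 General Systems

The matrix $Z(0)=-(B^\top A^{-1}B)^{-1}$ is the inverse of the steady-state gain of the plant. We assume that it couples each node to some other node.

**Assumption 5.1** Every row of $Z(0)$ has an off-diagonal entry of modulus at least $a$. ◁

For (1), $Z(0)=R+Y^{-1}$ with $Y:=\operatorname{diag}(g_i)+DR_t^{-1}D^\top$. Expand $Y^{-1}$ about its diagonal part in a Neumann series. All terms are nonnegative, so $(Y^{-1})_{ij}\ge|Y_{ij}|/(Y_{ii}Y_{jj})$. Hence Assumption 5.1 holds for every uniform family of DC networks without isolated nodes.

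Let $S(t)d:=\int_0^te^{\tau\mathcal A}(d,0)\,d\tau$ be the step response of the linearized closed loop. In this section, constants may also depend on the gain $k$.

**Theorem 5.2** Consider a sequence of plants with $\nu\to\infty$ and $\nu$ even, satisfying items 1–3 of Assumption 3.1 and Assumption 5.1 with common $a,b$. Fix any $k>0$. Let $\mathcal L=k\mathcal L_0$, where $\mathcal L_0$ is the Laplacian of a uniformly random 3-regular graph on the nodes. There is $\gamma=\gamma(a,b,k)>0$ such that, with probability tending to one, the graph is connected and

$$\max_{t\le\log\nu}\|S(t)\|_\infty\ge\nu^\gamma .$$

Consequently, every peak gain of (3), on any radius, is at least $\nu^\gamma$.

The proof compares the network with an infinite one. We call an infinite network a *tree of blocks* if its nodes are partitioned into blocks such that

- there is no physical coupling between different blocks;
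- every node has three communication links, each of weight $k$;
- contracting each block to a point turns the links into a tree.

Blocks may be infinite. The bound on $\Pi(s)^{-1}$ in Lemma 3.3 remains valid on $\ell^2$ of an infinite block, since the same estimate applies to the adjoint of $\Pi(s)$.

**Lemma 5.3** Consider a tree of blocks, each satisfying items 1–3 of Assumption 3.1 and Assumption 5.1. There is $s$ with $\operatorname{Re}s>0$, depending only on $a,b,k$, with the following property. For every node $o$, the equation $\mathcal Az=sz$ has a solution with $|z|_\infty\lesssim1$ and $y_o=1/4$.

**PROOF.** It suffices to find $y$ with $y_o=1/4$, with Euclidean norm $O(1)$ on each block, and with

$$(\mathcal L_0y)_i=-\frac sk(Z(s)y)_i\qquad\text{for all }i. \tag{12}$$

Then $z=\Pi(s)^{-1}(0,y)$, computed block by block, is the required solution.

For each $i$, choose $j\ne i$ with $|Z_{ij}(0)|\ge a$. This node lies in the block of $i$. With $e_i$ the unit vectors, define

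$$\xi^i:=e_i+\frac{\sqrt{-1}}4\operatorname{sgn}(Z_{ij}(0))\,e_j,\qquad \lambda_i:=-\frac sk\,(Z(s)\xi^i)_i .$$

Fix $\vartheta>0$ with $\vartheta|Z_{ii}(0)|\le a/8$ for all $i$, and let $s=\epsilon(\vartheta+\sqrt{-1})$. The resolvent identity gives $\|Z(s)-Z(0)\|_2\lesssim|s|$. Therefore

$$\operatorname{Re}\lambda_i=\frac\epsilon k\Big(\frac{|Z_{ij}(0)|}4-\vartheta Z_{ii}(0)\Big)+O(\epsilon^2).$$

For small $\epsilon$, there is thus a constant $c>0$ such that

$$|\lambda_i|\lesssim\epsilon,\qquad|1-\lambda_i|\le1-c\epsilon\qquad\text{for all }i. \tag{13}$$

Root the tree at the block of $o$. Every other block has one *entry*, namely the node linked to the parent block. We construct $y$ outward. On the root block, set $y=\xi^o/4$. On a block with entry $i$, once $y_i$ has been assigned, set $y=y_i\xi^i$. Then enforce (12) at each node of the block by assigning values at the far ends of its outward links:

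- at a node $i$ that is not an entry, give all three ends the value $y_i+\frac s{3k}(Zy)_i$;
- at an entry $i$ with inward neighbor $i'$, give both ends the value $\frac12\big((3-\lambda_i)y_i-y_{i'}\big)$.

We show by induction on the depth that $|y_i|\le1$ at all entries. This implies $|y_i|\le1/4$ at all other nodes, and it bounds the Euclidean norm on each block.

Following links inward from an entry, we eventually reach a node that is not an entry. Let $\upsilon_0$ be the value there, and let $\upsilon_1,\upsilon_2,\dots$ be the values at the successive entries going back outward. The induction hypothesis gives $|\upsilon_0|\le1/4$ and $|\upsilon_1-\upsilon_0|\lesssim\epsilon$. Put $\Delta_l:=\upsilon_l-\upsilon_{l-1}$ and $q_l:=\upsilon_l+\Delta_l$. Writing $\lambda_l$ for the coefficient at the $l$th entry, the second rule becomes

$$q_{l+1}=(1-\lambda_l)q_l+\lambda_l\Delta_l,\qquad 2\Delta_{l+1}=\Delta_l-\lambda_l(q_l-\Delta_l).$$

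The bounds $|q_l|\le1/2$ and $|\Delta_l|\le\sqrt\epsilon$ hold for $l=1$. If they hold for $l$, then (13) gives

$$|q_{l+1}|\le\frac{1-c\epsilon}2+O(\epsilon^{3/2}),\qquad|\Delta_{l+1}|\le\frac{\sqrt\epsilon}2+O(\epsilon).$$

So for a sufficiently small fixed $\epsilon$, they hold for all $l$. Hence $|\upsilon_l|\le1/2+\sqrt\epsilon\le1$. □

This eigenvector is bounded but not square summable, so it does not contradict passivity. It describes energy flowing inward from exponentially many distant nodes.

A finite network with 3-regular communication graph is covered by a tree of blocks, which we call its *unfolding*. Orient the links, and take one copy of the whole plant for each element $\omega$ of the free group generated by the links. For each link $e$ from $i$ to $j$, join $(\omega,i)$ to $(\omega e,j)$. The projection $(\omega,i)\mapsto i$ lifts solutions of the finite network to solutions of the unfolding. In the rest of this section, balls refer to the union of the physical and communication graphs.

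**Lemma 5.4** Let $n:=\lfloor\log\nu/(5\log(b+4))\rfloor$. With probability tending to one, the random 3-regular graph is connected, and the projection is injective on the ball of radius $n$ around a copy of node 1.

**PROOF.** In the pairing model, three half-edges per node are matched uniformly at random. The result is simple with probability bounded away from zero, and given this it is a uniform 3-regular graph. Such a graph is connected with probability tending to one [18]. It therefore suffices to prove injectivity in the pairing model.

Every ball of radius $n$ has at most $\Lambda:=(b+4)^n$ nodes. Explore the ball in the unfolding outward, revealing at most $3\Lambda$ links one at a time. Call a link *bad* if it leads to within physical distance $2n$ of node 1, or of a node to which an earlier link has led. Each link is bad with conditional probability $O(\Lambda^3/\nu)$. So a bad link occurs with probability $O(\Lambda^4/\nu)=O(\nu^{-1/5})$. If there is none, the parts of the ball in different blocks project into disjoint physical balls of radius $n$, and the projection is injective. □

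**Lemma 5.5** Consider a network in which the right-hand side at each node vanishes at zero, apart from an additive constant disturbance. Suppose that it is $K$-Lipschitz, in the maximum norm, in the states of the node and its neighbors. Take two solutions whose initial states and disturbances are bounded by $\delta$ and agree on the ball of radius $n$ around $o$. There is $c_1=c_1(K)\in(0,1]$ such that they differ at $o$ by at most $2^{1-n}\delta$ for $t\le c_1n$.

**PROOF.** Both solutions are bounded by $\delta e^{(K+1)t}$. Let $\varepsilon_l(t)$ be their largest difference on the ball of radius $l$. Then $\varepsilon_l(t)\le K\int_0^t\varepsilon_{l+1}(\tau)\,d\tau$ for $l<n$. Hence $\varepsilon_0(t)\le2\delta e^{(K+1)t}(Kt)^n/n!$. Since $n!\ge(n/e)^n$, the claim follows for small $c_1$. □

**PROOF of Theorem 5.2.** Assume the event of Lemma 5.4, and let $o$ be the center of the ball. Take the eigenvector $z$ of Lemma 5.3 on the unfolding. Copy it from the ball to the finite network, and extend it by zero. Lift the resulting solution of the linearized finite network, and compare it with $e^{st}z$ by Lemma 5.5. At $T:=c_1n$, its output at node 1 has modulus at least $e^{T\operatorname{Re}s}/4-O(2^{-n})$. Thus $\|e^{T\mathcal A}\|_\infty\gtrsim e^{T\operatorname{Re}s}$ in the finite network for large $\nu$.

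The identity

$$e^{T\mathcal A}(x,u)=(x,u)+\mathcal AS(T)x+S(T)Bu$$

gives $\|e^{T\mathcal A}\|_\infty\lesssim1+\|S(T)\|_\infty$. Since $T$ is of order $\log\nu$ and $T\le\log\nu$, the first claim follows. Finally, $S(T)$ is the derivative of $d\mapsto z(T)$ at $d=0$, so its norm is a lower bound for every peak gain. □

Assumption 5.1 cannot be dropped. Take $f(x)=-x$, $B=\mathrm{Id}$ and $\mathcal L_{ii}\le1/4$, and put $p:=y+2\dot y$. Then

$$\dot y=(p-y)/2,\qquad\dot p=(y-p)/2-2\mathcal Ly.$$

This system has nonnegative off-diagonal coefficients and zero row sums, and it starts from $(y,p)=(0,2d)$. Since $u=(p+y)/2-d$, the peak gain is at most $3$ on every connected graph. The amplification in Theorem 5.2 thus comes from the interaction of the two graphs.

### 5.2 Constant Power Loads

Theorem 5.2 concerns the amplification of small signals. We now show that, in the motivating example, a vanishing load step produces a voltage drop that does not vanish.

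**Theorem 5.6** Let (1) be a ring of $\nu$ identical nodes and lines, with $\nu$ even and parameters independent of $\nu$. Suppose that $P>0$, and that the ring rests at the common voltage $V^*>\underline V$ with $J=0$. Let $\mathcal L=k\mathcal L_0$ be as in Theorem 5.2, with any fixed $k>0$. There are $\gamma>0$ and $c_0>0$, where $c_0$ depends only on $R,L,C,R_t,L_t,g,k$, such that the following holds with probability tending to one. There is a load step with $|\Delta I_L|_\infty\le\nu^{-\gamma}$ after which, within time $\log\nu$, some voltage falls to

$$\max\Big\{\underline V,\ V^*-c_0\frac{(V^*)^2}{\sqrt{PG}}\Big\}.$$

In particular, if $\sqrt{PG}\le c_0V^*$, then (2) is violated. For fixed $g$ and $V^*$, this is the case for all sufficiently small $P>0$.

**PROOF.** We use the unscaled deviations $z=(I,v,J,u)$, where $v=V-V^*\mathbf 1$. All norms are maximum norms. The capacitor equation is

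$$C\dot v=I+DJ-gv-\psi(v)+d,\qquad d:=-\Delta I_L,\qquad\psi(v_i):=\frac{Pv_i^2}{(V^*)^2(V^*+v_i)}.$$

Modify $\psi$ to be constant for $v_i\le\underline V-V^*$. This changes nothing until a voltage reaches $\underline V$. The modified $\psi$ is globally Lipschitz, and

$$|\psi(v_i)|\le\beta v_i^2,\qquad\beta:=\sqrt{PG}/(V^*)^2 .$$

We first work on the infinite tree in which every node has one incoming line, one outgoing line and three links. It is a tree of blocks, the blocks being infinite lines. It is node-transitive and does not depend on $\nu$. In Steps 1–3, implicit constants depend only on $R,L,C,R_t,L_t,g,k$.

*Step 1: loads excite the growth, and voltages detect it.* Let $H(t)$ be the linearized step response from $d$ to $v$, and set

$$m(t):=\max_{\tau\le t}\|e^{\tau\mathcal A}\|,\qquad h(t):=\max_{\tau\le t}\|H(\tau)\|.$$

We claim that

$$m(t)\lesssim1+h(t). \tag{14}$$

Let $z_0=(I_0,v_0,J_0,u_0)$ with $|z_0|\le1$. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes for $t\ge1$. Define

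$$\tilde I:=\chi(t)\Big(I_0+t\,\frac{u_0-v_0-RI_0}{L}\Big),\qquad \tilde u:=u_0-\mathcal L\int_0^t\tilde I\,d\tau,\qquad \tilde v:=\tilde u-R\tilde I-L\dot{\tilde I}.$$

Let $\tilde J$ solve the line equation with voltage $\tilde v$ and initial value $J_0$. These functions are $O(1)$. They solve the linearized system from $z_0$ with the time-varying disturbance $\tilde d:=C\dot{\tilde v}+g\tilde v-\tilde I-D\tilde J$.

For $t\ge1$, $\tilde v$ is constant and $\dot{\tilde J}$ decays exponentially. Hence $|\tilde d(0)|+\int_0^\infty|\dot{\tilde d}|\,d\tau\lesssim1$. By superposition, the voltage of the free response $e^{t\mathcal A}z_0$ is

$$v(t)=\tilde v(t)-H(t)\tilde d(0)-\int_0^tH(t-\tau)\dot{\tilde d}(\tau)\,d\tau=O(1+h(t)).$$

Applying this to $\mathcal Az_0$ and $\mathcal A^2z_0$ gives the same bound for $\dot v$ and $\ddot v$. The line equation then bounds $J$ and $\dot J$, the capacitor equation bounds $I$ and $\dot I$, and the inductor equation bounds $u$. This proves (14).

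*Step 2: choice of the load step.* By Lemma 5.3, $\sigma:=\lim_{t\to\infty}t^{-1}\log\|e^{t\mathcal A}\|$ is positive. Submultiplicativity gives $e^{\sigma t}\le m(t)\lesssim e^{5\sigma t/4}$. Given a large $T$, let $T'$ maximize $m(t)e^{-3\sigma t/4}$ over $[0,T]$. With $\bar m:=m(T')$ and $E(t):=e^{-3\sigma(T'-t)/4}$, we have

$$\bar m\ge e^{\sigma T/4},\qquad m(t)\le\bar m\,E(t)\quad\text{for }t\le T'.$$

By (14), $h(T')\gtrsim\bar m$. Hence there are constants $c_2,K_1>0$, a time $t_1\le T'$ and a node $o$ with the following property. For every $\theta>0$, there is a real $d$ with $|d|\le\theta/\bar m$ whose linearized response satisfies

$$v_o^{\rm lin}(t_1)\le-c_2\theta,\qquad|z^{\rm lin}(t)|\le K_1\theta E(t)\quad\text{for }t\le T'.$$

The second bound follows by integrating $m(t)\le\bar mE(t)$.

*Step 3: the nonlinear response.* As long as $|z(t)|\le2K_1\theta E(t)$ and $t\le T'$, variation of constants gives

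$$|z(t)-z^{\rm lin}(t)|\lesssim\beta\theta^2\int_0^te^{5\sigma(t-\tau)/4}E(\tau)^2\,d\tau\lesssim\beta\theta^2E(t)^2,$$

because $3/2>5/4$. Take $\theta=c_3/\beta$, with the constant $c_3$ so small that this error is at most $\frac12\min\{K_1,c_2\}\theta E(t)$. The assumed bound on $z$ then persists up to $T'$. With $c_0:=c_2c_3/4$, we obtain

$$v_o(t_1)\le-2c_0/\beta .$$

*Step 4: the finite network.* Assume the event of Lemma 5.4, and take $T=c_1n$ with $c_1$ from Lemma 5.5. The infinite tree covers the unfolding, whose only cycles are the rings of length $\nu>2n$. So there is a covering of the finite network that sends $o$ to node 1 and is injective on the ball of radius $n$ around $o$.

Copy $d$ from this ball to the finite network, and extend it by zero. Its size is at most $\theta e^{-\sigma c_1n/4}$, which is at most $\nu^{-\gamma}$ for a suitable $\gamma>0$ and all large $\nu$. By Lemma 5.5, the modified finite network satisfies $v_1(t_1)<-c_0/\beta$ for large $\nu$. Either some voltage has reached $\underline V$ by time $t_1$, or this is also the response of (1). In both cases the claim follows. □

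**Remark 5.7** When $\sqrt{PG}\le c_0V^*$, Theorems 3.5 and 5.6 place the largest step size that always preserves (2) between a constant times $\nu^{-1/2}$ and $\nu^{-\gamma}$. By Example 4.4, the same physical ring with the same gain tolerates steps of a fixed size if the nodes communicate along the ring. The load pattern in Theorem 5.6 is a worst-case one, and $\gamma$ has not been optimized. The theorem shows that the passivity region is left. It does not assert that the voltage subsequently collapses. ◁

## 6 Conclusion

For bounded-degree networks with uniformly strictly dissipative linearizations, passivity limits the node-wise amplification of small steps to order $\sqrt\nu$. The amplification is bounded independently of size on diffusive communication graphs that keep physical neighbors close. It is polynomially large on almost all 3-regular communication graphs, at every fixed gain, once the nodes are uniformly coupled at steady state. For DC networks, whether the positive invariance assumption of [1] survives a load step of fixed size therefore depends on the communication graph. The best exponent $\gamma$ for a given plant, and an exact characterization of the graphs with bounded amplification, remain open.
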